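\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\artanh}{artanh}

\title[The critical training size]{Invariant polynomials across dimensions: the critical training size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An invariant polynomial on sets or point clouds can be fitted on small inputs and evaluated on large ones. For degree $m$, inputs with $m$ points already identify the polynomial. We determine how many points are needed for this extrapolation to be stable. For symmetric polynomials in the power means of a bounded vector, the critical training size is $m^{7/3+o(1)}$. For sets and point clouds in $\R^k$ with $k\ge2$ it is $m^{3-1/(k+1)+o(1)}$, which for sets is essentially $m^2$ times the logarithm of the rank of the invariant kernel. Above the critical size, one training size gives asymptotically the same minimax risk, on every test set in every dimension, as unrestricted training data. Below it, the worst-case loss is stretched exponential in $m$, and we compute its exponent at every training size down to $m$.
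\end{abstract}

\maketitle

\section{Introduction}

Models for sets, point clouds and graphs are often trained on small inputs, whose labels are cheap, and then applied to large ones. D\'iaz, Drusvyatskiy, Kendrick and Thomas \cite{DDKT} explained why this is possible for invariant polynomials. The largest rank of an invariant kernel of degree $m$ stops growing once the input size is of order $m$, so one coefficient vector describes a polynomial in all dimensions. They also showed that, under Gaussian noise of variance $\sigma^2$, the minimax excess risk of learning it from a training set $S$ and predicting on a test set $T$ is
\begin{equation}\label{eq:risk}
\frac{\sigma^2}{|S|}\Tr\bigl(\Sigma_S^{-1}\Sigma_T\bigr),
\end{equation}
where $\Sigma_S$ and $\Sigma_T$ are the second moment matrices of the invariant features. They note that this trace is hard to evaluate, and in their experiments the squared error in degree five rises quickly with the test dimension. This leaves a basic question open. How large must the training inputs be for \eqref{eq:risk} to stay under control at all test sizes?

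To make the question precise, fix a compact set $\Omega\subset\R^k$ with nonempty interior. An \emph{input of size $d$} is a tuple $X=(x_1,\dots,x_d)\in\Omega^d$, which we identify with its empirical measure $\frac1d\sum_i\delta_{x_i}$. A \emph{free polynomial of degree at most $m$} is a linear combination of the functions
\begin{equation}\label{eq:free}
\mu\longmapsto\prod_{j}\int x^{\gamma_j}\dd\mu(x),\qquad \gamma_j\in\mathbb Z_{\ge0}^k\setminus\{0\},\quad \sum_j|\gamma_j|\le m .
\end{equation}
We write $\cP_m$ for this space and $r$ for its dimension. For every $d\ge m$, restriction identifies $\cP_m$ with the permutation invariant polynomials of degree at most $m$ on $\R^{d\times k}$, so $r$ is the stable rank computed in \cite{DDKT}. That paper links the dimensions by zero-padding, which amounts to using sums in \eqref{eq:free}. Sums of bounded entries are unbounded, so under that convention no training size serves all test sizes. We therefore use averages, as in \cite{BR,LC25,LC26,LMDV}. Formula \eqref{eq:risk} depends only on the linear model and is unaffected.

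The quantity that governs extrapolation is
\[
\Lambda(m,d)=\sup_{0\ne F\in\cP_m}\frac{\|F\|_\infty}{\|F\|_d},\qquad\text{where}\quad \|F\|_d=\max_{X\in\Omega^d}|F(X)|,\quad \|F\|_\infty=\sup_{d\ge1}\|F\|_d .
\]
Two free polynomials that agree to within $\eps$ at size $d$ agree to within $\Lambda\eps$ at every size, and no smaller factor will do. We will see that $\Lambda^2$ is also the exact worst-case factor by which training at size $d$ inflates \eqref{eq:risk}. Rank stabilization says that $\Lambda(m,d)$ is finite for $d\ge m$. Our contribution is the following.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\it We find the growth exponent of $\log\Lambda(m,d)$ for all four families of data in \cite{DDKT}. For vectors, sets and point clouds, extrapolation becomes stable at a fractional power of the degree, strictly between $m^2$ and $m^3$.}}
\end{center}

\subsection{Summary of results}
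Define the \emph{critical exponents}
\[
\theta_1=\frac73,\qquad \theta_k=3-\frac1{k+1}\quad(k\ge2),
\]
and for $1\le\beta<\theta_k$ set
\[
\kappa_1(\beta)=\max\Bigl\{2-\beta,\ \frac{7-3\beta}{5}\Bigr\},\qquad
\kappa_k(\beta)=\max\Bigl\{2-\beta,\ \frac{\theta_k-\beta}{2}\Bigr\}\quad(k\ge2).
\]
For every $k$ the two branches meet at $\beta=\frac{k+2}{k+1}$.

\begin{theorem}[Critical training size]\label{thm:main}
Fix $k\ge1$ and $\Omega$, and let $m\to\infty$ with $d=d(m)\ge m$.
\begin{enumerate}
\item[(a)] If $d\ge m^{\theta_k}\log^3m$, then $\Lambda(m,d)\to1$.
\item[(b)] If $d=m^{\beta+o(1)}$ with $1\le\beta<\theta_k$, then
\[
\Lambda(m,d)=\exp\bigl(m^{\kappa_k(\beta)+o(1)}\bigr).
\]
\item[(c)] For $\beta>\frac{k+2}{k+1}$, part \textup{(b)} remains true when $\|F\|_d$ is replaced by $\max_{d'\le d}\|F\|_{d'}$. In particular, training on all sizes up to $d$ does not lower the critical exponent.
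\end{enumerate}
\end{theorem}

\noindent\textbf{Vectors and sets.}
The case $k=1$ is that of symmetric polynomials of a vector, and $k\ge2$ is that of unordered sets. The stable rank satisfies $\log r\asymp m^{k/(k+1)}$; see, for example, \cite{TW}. For $k\ge2$ the critical size is therefore $m^2\log r$, up to a factor $m^{o(1)}$. The line is exceptional, since $7/3<5/2$.

\smallskip
\noindent\textbf{Point clouds.}
Let $\Omega$ be the unit ball, and replace $\cP_m$ by its subspace of $O(k)$-invariant elements. The additional symmetry does not change any exponent.

\begin{example}[Point clouds]\label{ex:clouds}
Theorem~\ref{thm:main} holds as stated for point clouds in $\R^k$. In particular, the critical size in $\R^3$ is $m^{11/4+o(1)}$.
\end{example}

\noindent\textbf{Graphs.}
An input of size $d$ is now a symmetric matrix $X\in[0,1]^{d\times d}$. The free polynomials of degree at most $m$ are spanned by the homomorphism densities
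\[
d^{-|V(G)|}\sum_{f\colon V(G)\to[d]}\ \prod_{uv\in E(G)}X_{f(u)f(v)}
\]
of multigraphs $G$ with at most $m$ edges, loops allowed. Graphs behave as the limit $k\to\infty$.

\begin{example}[Graphs]\label{ex:graphs}
For weighted graphs and $d\ge2m$ we have $\log\Lambda(m,d)\le6\sqrt{m^3/d}$. If also $d=m^{\beta+o(1)}$ with $1\le\beta<3$, then $\log\Lambda(m,d)=m^{(3-\beta)/2+o(1)}$.
\end{example}

\noindent\textbf{Regression across dimensions.}
Training and test sets are finite multisets of inputs. Let $\cR_d(T)$ be the infimum of $\Tr(\Sigma_S^{-1}\Sigma_T)$ over training sets $S$ whose inputs all have size $d$ and whose matrix $\Sigma_S$ is invertible. Let $\cR_\infty(T)$ be the same infimum with no restriction on sizes. By \eqref{eq:risk}, these numbers are proportional to the number of labels needed to reach a given small risk.

\begin{theorem}[The statistical price of small inputs]\label{thm:stat}
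In each of the four examples, for $d\ge m$ \textup{(}$d\ge2m$ for graphs\textup{)},
\[
\sup_T\frac{\cR_d(T)}{\cR_\infty(T)}=\Lambda(m,d)^2,
\]
where $T$ may contain inputs of any sizes. Moreover, for every $\eps>0$ there is one training set $S$ of inputs of size $d$ such that $\Tr(\Sigma_S^{-1}\Sigma_T)\le(1+\eps)\Lambda(m,d)^2\,r$ for all $T$.
\end{theorem}

Above the critical size, a single training set thus has risk at most $(1+o(1))\sigma^2r/|S|$ in all dimensions at once. No training set can do better, as the choice $T=S$ shows. Below the critical size, some test input requires stretched exponentially more labels, whatever the estimator and however the training inputs are chosen.

\smallskip
\noindent\textbf{Where the exponents come from.}
In the hardest test inputs, almost all points coincide and a fraction $\eta\approx(M/m)^2$ is spread evenly over $M$ small cells. We construct a polynomial that monitors all the cells at once, to Hellinger accuracy about $1/m$. It uses about $M$ factors of degree $M^{1/k}$, so it needs $M\lesssim m^{k/(k+1)}$. The graininess of a $d$-point input shifts certain collision statistics of the cells by Hellinger distance $\sqrt{M/d}$. It is therefore detected when $d\ll m^2M$. On the line there is a stronger constraint. The $\eta d\approx M^3$ scattered points must be told apart, and this forces $M\lesssim m^{1/3}$.

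\smallskip
\noindent\textbf{Outline.}
After a review of related work, Section~\ref{sec:simplex} develops tools for polynomials on a simplex. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:examples} deduces Theorem~\ref{thm:main} and verifies Examples~\ref{ex:clouds} and~\ref{ex:graphs}. Section~\ref{sec:regression} proves Theorem~\ref{thm:stat}. Three standard lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Related literature}
\mbox{}

\emph{Generalization across dimensions.}
Levin, Ma, D\'iaz and Villar \cite{LMDV} derive size generalization from continuity on a limit space. The closest earlier results are those of Levin and Chandrasekaran \cite{LC25,LC26}. In our notation, \cite[Corollary~1.6]{LC26} gives $\|F\|_\infty\le\|F\|_d+c\,m^2/d$ with a constant $c$ that depends on the polynomial. Theorem~\ref{thm:main} needs no prior bound on the polynomial, and it shows that sizes of order $m^2$ are far from sufficient for a bound relative to $\|F\|_d$. Tahmasebi and Weber \cite{TW} obtain dimension-free minimax rates when the transfer between sizes is assumed to be an $L^2$ isometry. Here the transfer is the one given by averaging, and the problem is to compute its norm.

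\emph{Polynomials in moments.}
Nonnegativity of the functions \eqref{eq:free} is studied in \cite{AB,BR,KMV}. Grid approximation on a simplex, with constants exponential in the degree, goes back to de Klerk, Laurent and Parrilo \cite{dKLP}. Lemma~\ref{lem:few} below is related to Timofte's degree principle \cite{Tim}.

\emph{The polynomial method.}
The scale $m^3$ is known from quantum query complexity, where it arises from collision finding \cite{BHT} and from Zhandry's small-range distributions \cite{Zha}; see also the interpolation inequalities of \cite{CGV}. Lemma~\ref{lem:urn}(i), and hence the upper bound for graphs, is a bound of this familiar type. It uses only the number of factors in \eqref{eq:free}. The new content of this paper is in the exponents for finite $k$, which come from the competition between the number of factors and their degrees.

\emph{Approximation theory and optimal design.}
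We use Baran's extremal function for the simplex \cite{Bar}, fast decreasing polynomials \cite{IT}, and Stancu's observation that the P\'olya urn operator becomes an interpolation operator at a negative parameter \cite{Sta}. The branch $2-\beta$ is a form of the Coppersmith--Rivlin phenomenon \cite{CR}. Theorem~\ref{thm:stat} follows classical arguments of Elfving \cite{Elf} and Kiefer and Wolfowitz \cite{KW}.

\section{Polynomials on the simplex}\label{sec:simplex}

Positive constants $c,C$ depend only on $k$ and $\Omega$ unless we say otherwise, and may change from line to line. We assume that $m$ is large. Let $\Pol_L$ be the space of polynomials of degree at most $L$ on $\R^k$.

For a finite set $I$, let $\Delta_I$ be the simplex of probability measures on $I$. It carries the Hellinger distance $H(v,v')=\|\sqrt v-\sqrt{v'}\|_2$. This distance satisfies $H(v,v')^2\le\|v-v'\|_1$ and does not increase when coordinates are merged. The \emph{order} of a polynomial on $\Delta_I$ is its degree in the weights. Such a polynomial extends uniquely to complex vectors with coordinate sum one. If $I\subset\Omega$, every $F\in\cP_m$ has order at most $m$ on $\Delta_I$.

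Empirical measures are weakly dense, so $\|F\|_\infty$ is the supremum of $|F|$ over all probability measures on $\Omega$. For two such measures, Markov's inequality on $[0,1]$ gives
\begin{equation}\label{eq:markov}
|F((1-\eps)\mu+\eps\mu')-F(\mu)|\le2m^2\eps\|F\|_\infty\qquad(0\le\eps\le1).
\end{equation}
The degree enters our upper bounds through the following observation.

\begin{lemma}[High moments have low order]\label{lem:high}
Let $F\in\cP_m$, let $1\le t\le m$ be an integer and put $L=\lfloor m/t\rfloor$. Fix a complex measure $u$ of total mass one. On the measures $\nu$ that annihilate $\Pol_L$, the map $\nu\mapsto F(u+\nu)$ is a polynomial of order at most $t$.
\end{lemma}

\begin{proof}
Only the factors in \eqref{eq:free} with $|\gamma_j|>L$ depend on $\nu$. There are at most $m/(L+1)\le t$ of them.
\end{proof}

\subsection{Growth and truncation}
Let $P^{[t]}$ denote the Taylor polynomial of order $t$ of $P$ at a base point $v^*$. Cauchy's estimates give
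\begin{equation}\label{eq:cauchy}
|P(v)-P^{[t]}(v)|\le2^{-t}\max_{|\zeta|=2}|P(v^*+\zeta(v-v^*))| .
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
Let $P$ have order at most $n$ and satisfy $|P|\le1$ on $\Delta_I$. Let $v,v^*\in\Delta_I$, and let $u\in\CC^I$ have coordinate sum one.
\begin{enumerate}
\item[(i)] $|P(u)|\le(2\|u\|_1)^n$.
\item[(ii)] If $u=v+hv+\chi$ with $h,\chi\in\CC^I$, then $|P(u)|\le\exp\bigl(n\sqrt{\|h\|_{L^2(v)}^2+4\|\chi\|_1}\bigr)$.
\item[(iii)] $|P(v)-P^{[t]}(v)|\le2^{-t}\exp(6nH(v,v^*))$.
\end{enumerate}
\end{lemma}

\subsection{Extrapolation with P\'olya urns}
Let $\mu\in\Delta_I$ have positive entries and let $\alpha>0$. Draw $\rho$ from the Dirichlet distribution with parameter $\alpha\mu$, and let $\hat\mu_{\alpha,d}$ be the empirical measure of $d$ independent draws from $\rho$.

\begin{lemma}[Extrapolation]\label{lem:urn}
Let $P$ have order at most $n$ on $\Delta_I$, where $1\le n\le d$.
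\begin{enumerate}
\item[(i)] If $|P|\le1$ at all empirical measures of size $d$, then $|P|\le\exp(2\sqrt{n^3/d})$ on $\Delta_I$.
\item[(ii)] If $n\le A\le d/4$, then $|P(\mu)|\le\exp(5n\sqrt{A/d})\,\sup_{\alpha\ge A}|\E P(\hat\mu_{\alpha,d})|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x^{\underline j}$ and $x^{\overline j}$ for falling and rising factorials. The counts $N_i=d\,\hat\mu_{\alpha,d}(i)$ have factorial moments
\[
\E\prod_iN_i^{\underline{j_i}}=d^{\underline j}\ \frac{\prod_i(\alpha\mu_i)^{\overline{j_i}}}{\alpha^{\overline j}},\qquad j=\sum_ij_i .
\]
For $j\le d$, the right side takes the value $\prod_i(d\mu_i)^{\underline{j_i}}$ at $\alpha=-d$. These products with $j\le n$ span the polynomials of order at most $n$. Hence $\Psi(\alpha)=\E P(\hat\mu_{\alpha,d})$ is a rational function with
\[
\Psi(-d)=P(\mu).
\]
It is bounded at infinity, and its poles are simple and lie among $-1,\dots,-(n-1)$.

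For $A\ge0$, the rational function
\[
z\longmapsto\Psi(A-z^2)\prod_{j=1}^{n-1}\frac{z-\sqrt{A+j}}{z+\sqrt{A+j}}
\]
is bounded on the closed right half-plane. On the imaginary axis its modulus is at most $\sup_{\alpha>A}|\Psi(\alpha)|$. The maximum principle at $z=\sqrt{A+d}$ gives
\[
|P(\mu)|\le\exp\Bigl(2\sum_{j=1}^{n-1}\artanh\sqrt{\tfrac{A+j}{A+d}}\Bigr)\sup_{\alpha>A}|\Psi(\alpha)| .
\]
For (i), take $A=0$. By convexity $\artanh\sqrt{j/d}\le\sqrt{n/d}\,\artanh\sqrt{j/n}$, and
$\sum_{j<n}\artanh\sqrt{j/n}\le n\int_0^1\artanh\sqrt x\dd x=n$. The bound extends to the boundary of $\Delta_I$ by continuity. For (ii), use $\frac{A+j}{A+d}\le\frac{2A}d\le\frac12$ and $2\artanh x\le3x$ for $0\le x\le1/\sqrt2$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:mgf}
Suppose that $\alpha,d\ge A$, $\int f\dd\mu=0$ and $\max_I|f|\le A/4$. Then
$\E\exp\int f\dd\hat\mu_{\alpha,d}\le\exp\bigl(3\|f\|_{L^2(\mu)}^2/A\bigr)$.
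\end{lemma}

\subsection{Peak polynomials}
We use the normalized Fej\'er kernel
\[
\Phi_L(\phi)=\Bigl(\frac{\sin(L\phi/2)}{L\sin(\phi/2)}\Bigr)^2=\frac1L\sum_{|j|<L}\Bigl(1-\frac{|j|}L\Bigr)\cos j\phi .
\]

\begin{lemma}[Fast decay]\label{lem:fast}
For $D\ge2$ there is a polynomial $U$ of degree at most $CD\log D$ with $U(1)=1$ and $0\le U(\cos\phi)\le e^{2-2D\phi}$ for $0\le\phi\le\pi$.
\end{lemma}

The next lemma is the source of the lower bounds. It says that a polynomial of order about $D$ can detect a Hellinger displacement of $1/D$ in all directions at once.

\begin{lemma}[Peaks]\label{lem:peak}
Let $|I|=q$, and let $v^*\in\Delta_I$ have all entries at least $9q/D^2$. There is a polynomial $P$ of order at most $CD\log D$ such that
\[
P(v^*)=1,\qquad 0\le P(v)\le15\,e^{-DH(v,v^*)}\quad(v\in\Delta_I).
\]
It is invariant under every permutation of coordinates that fixes $v^*$.
\end{lemma}

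\begin{proof}
With $U$ as in Lemma~\ref{lem:fast}, set
\[
\widetilde P(v)=\sum_{\epsilon\in\{\pm1\}^I}U\Bigl(\sum_i\epsilon_i\sqrt{v_i}\sqrt{v_i^*}\Bigr).
\]
This is even in each $\sqrt{v_i}$, so it is a polynomial in $v$. It has the required order and symmetry, and $\widetilde P(v^*)\ge1$.

Suppose that $\epsilon$ has $j$ minus signs. The angle between the unit vectors $\epsilon\sqrt v$ and $\sqrt{v^*}$ is at least their distance. That distance is at least $H(v,v^*)$ and also at least $3\sqrt{jq}/D$. Since $\binom qj\le(eq/j)^j\le e^{2\sqrt{jq}}$, we obtain
\[
\widetilde P(v)\le e^{2-DH(v,v^*)}\sum_{j=0}^q\binom qje^{-3\sqrt{jq}}\le e^{2-DH(v,v^*)}\sum_{j\ge0}e^{-j}\le15\,e^{-DH(v,v^*)} .
\]
Take $P=\widetilde P/\widetilde P(v^*)$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Points in any dimension}
We show that on samples from an urn, a free polynomial behaves as if its order were about $m^{k/(k+1)}$ rather than $m$.

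\begin{proposition}\label{prop:upper}
For all $k\ge1$ and $d\ge m$,
\[
\log\Lambda(m,d)\le C\log m\cdot\max\Bigl\{\frac{m^2}d,\ \Bigl(\frac{m^{3-1/(k+1)}}d\Bigr)^{1/2}\Bigr\}+\frac1m .
\]
\end{proposition}

\begin{proof}
If $d\le m\log^2m$, Lemma~\ref{lem:urn}(i) gives $\log\Lambda\le2\sqrt{m^3/d}\le2(m^2/d)\log m$. Otherwise set
\[
t=\bigl\lceil\max\{m^{k/(k+1)},\,10^5m^2/d\}\bigr\rceil,\qquad L=\lfloor m/t\rfloor,\qquad A=32m^2/t .
\]
Then $t\le Cm/\log^2m$ and $\dim\Pol_L\le(2m/t)^k\le2^kt$. Let $F\in\cP_m$ have $\|F\|_\infty=1$, and let $\mu$ be an empirical measure of any size, with support $I$. Fix $\alpha\ge A$ and write $\nu=\hat\mu_{\alpha,d}-\mu$.

\emph{Step 1: the low moments of $\nu$ are small.}
On the restrictions of $\Pol_L$ to $I$, consider the norm
\[
\max\Bigl\{\frac1m\|f\|_{L^2(\mu)},\ \frac t{m^2}\max_I|f|\Bigr\},
\]
and let $Z$ be the maximum of $\int f\dd\nu$ over its unit ball. This ball has a $\frac12$-net with at most $5^{2^kt}$ elements, and $Z$ is at most twice the maximum over the net. For $f$ in the net, Lemma~\ref{lem:mgf} applies to $4(f-\int f\dd\mu)$ and gives $\E\exp(4\int f\dd\nu)\le e^{48m^2/A}\le e^{2t}$. Hence
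\begin{equation}\label{eq:Z}
\E e^{2Z}\le e^{Ct}.
\end{equation}

\emph{Step 2: truncation.}
By the Hahn--Banach theorem there is a signed measure $\nu'=h\mu+\chi$ on $I$ that agrees with $\nu$ on $\Pol_L$ and satisfies
\[
m\|h\|_{L^2(\mu)}+\frac{m^2}t\|\chi\|_1\le Z .
\]
Put $\nu''=\nu-\nu'$. Both $\nu'$ and $\nu''$ have total mass zero. Since $Z\le2m^2$, we have $\|\nu''\|_1\le2+Z/m\le4m$. For $|\zeta|=2$ and $|\xi|=1/(16m^3)$, Lemma~\ref{lem:growth}(ii) gives
\[
|F(\mu+\zeta\nu'+\xi\nu'')|\le\exp\sqrt{4Z^2+8tZ+1}\le e^{2Z+2t}.
\]
By Lemma~\ref{lem:high}, $F(\mu+\zeta\nu'+\xi\nu'')$ is a polynomial of degree at most $t$ in $\xi$. Passing from the small circle to the point $\xi=\zeta$, we get
\[
|F(\mu+\zeta\nu)|\le(32m^3)^te^{2Z+2t}.
\]
Let $P$ be the Taylor polynomial of $F$ at $\mu$ of order $n=\lceil C_0t\log m\rceil$. If $C_0$ is large, \eqref{eq:cauchy} and \eqref{eq:Z} show that
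\[
\E|F(\hat\mu_{\alpha,d})-P(\hat\mu_{\alpha,d})|\le2^{-n}m^{Ct}\le2^{-n/2}\qquad\text{for all }\alpha\ge A .
\]

\emph{Step 3: extrapolation.}
We have $n\le m\le A\le d/4$, and $\ell:=5n\sqrt{A/d}\le n/10$ by the choice of $t$. Lemma~\ref{lem:urn}(ii) yields
\[
|F(\mu)|=|P(\mu)|\le e^\ell\bigl(\|F\|_d+2^{-n/2}\bigr)\le e^\ell\|F\|_d+e^{-n/5}.
\]
Taking the supremum over $\mu$ gives $\log\Lambda\le\ell+1/m$. Finally, $\ell\le Cm\sqrt{t/d}\,\log m$, which is the stated bound.
\end{proof}

\subsection{Points on the line}
For $k=1$, Proposition~\ref{prop:upper} gives only the exponent $5/2$. We improve it by placing most of the points deterministically. Let $\|F\|^{(s)}$ be the supremum of $|F|$ over probability measures with at most $s$ atoms and arbitrary weights.

\begin{lemma}[Few distinct points]\label{lem:few}
Let $k=1$ and $F\in\cP_m$. Then $\|F\|_\infty=\|F\|^{(m+1)}$. Moreover, for each integer $1\le t\le m$,
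\[
\|F\|_\infty\le m^{Ct}\,\|F\|^{(2M+t)},\qquad\text{where }M=\lfloor m/t\rfloor+1 .
\]
\end{lemma}

\begin{proof}
The first claim is Carath\'eodory's theorem. For the second, put $L=M-1$. Choose $y_1,\dots,y_M\in\Omega$ to maximize the absolute Vandermonde determinant. Their Lagrange polynomials $l_i\in\Pol_L$ then satisfy $|l_i|\le1$ on $\Omega$. For a signed measure $\rho$ let $\Pi\rho=\sum_i(\int l_i\dd\rho)\delta_{y_i}$, so that $\rho-\Pi\rho$ annihilates $\Pol_L$. Let $\bar\mu$ be uniform on the $y_i$ and put $\eps=1/(4m^2)$.

Given an empirical measure $\mu$ with support $I$, choose $\mu_0\in\Delta_I$ with at most $M$ atoms that agrees with $\mu$ on $\Pol_L$. By Lemma~\ref{lem:high}, the polynomial
\[
G(\rho)=F\bigl((1-\eps)\mu_0+\eps\bar\mu+\rho-\Pi\rho\bigr),\qquad\rho\in\R^I,
\]
has order at most $t$. If $\rho\ge0$ has mass at most $\eps/M$ and at most $t$ atoms, the argument of $F$ is a probability measure with at most $2M+t$ atoms.

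Identify the measures $\rho\ge0$ of mass at most $\eps/M$ with a simplex, by rescaling and adding a slack coordinate. Lemma~\ref{lem:urn}(i) with $n=d=t$ bounds $|G|$ by $e^{2t}\|F\|^{(2M+t)}$ on this simplex. Now apply Lemma~\ref{lem:growth}(i) at $\rho=(1-\eps)(\mu-\mu_0)$, for which $\Pi\rho=0$:
\[
|F((1-\eps)\mu+\eps\bar\mu)|\le(2+4M/\eps)^te^{2t}\|F\|^{(2M+t)} .
\]
By \eqref{eq:markov} the left side is at least $|F(\mu)|-\frac12\|F\|_\infty$. Take the supremum over $\mu$.
\end{proof}

\begin{proposition}\label{prop:line}
For $k=1$ and $d\ge m^{3/2}\log^5m$,
\[
\log\Lambda(m,d)\le C\log m\cdot\bigl(m^{7/3}/d\bigr)^{3/5}+m^{-1/3}.
\]
\end{proposition}

\begin{proof}
Put $u=(m^{7/3}/d)^{3/5}\le\sqrt m/\log^3m$ and $t=\lceil u\rceil$, and let $\|F\|_\infty=1$. Apply the first claim of Lemma~\ref{lem:few} if $u\le1$, and the second if $u>1$. In both cases we obtain $s\asymp m/t$ and $B\ge1$ with
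\[
1\le B\|F\|^{(s)},\qquad \log B\le Cu\log m .
\]

Let $\mu$ have at most $s$ atoms. Rounding its weights down to multiples of $1/d$ removes mass at most $\eta=s/d$. We can therefore write $\mu=(1-\eta)\mu_0+\eta\rho_0$, where $\mu_0$ is an empirical measure of size $d-s$ and $\rho_0$ is a probability measure. For probability measures $\rho$ on the support of $\mu$, set
\[
G(\rho)=F((1-\eta)\mu_0+\eta\rho).
\]
Then $|G|\le\|F\|_d$ at all empirical measures of size $s$. The argument of $F$ is within Hellinger distance $\sqrt{2\eta}$ of $\mu_0$. By Lemma~\ref{lem:growth}(iii), $G$ is uniformly within $2^{-n/2}$ of a polynomial of order
\[
n=\lceil30m\sqrt\eta+C_1t\log m\rceil ,
\]
where $C_1$ is a constant to be chosen. Here $m\sqrt\eta\asymp m^{1/3}u^{5/6}t^{-1/2}$. It follows that $n=o(s)$, and that
\[
\ell:=2\sqrt{n^3/s}\le Cu^{5/4}t^{-1/4}+Ct^2m^{-1/2}\log^{3/2}m\le Cu+o(m^{-1/3}).
\]
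Lemma~\ref{lem:urn}(i) at size $s$ now gives
\[
|F(\mu)|=|G(\rho_0)|\le2^{-n/2}+e^\ell\bigl(\|F\|_d+2^{-n/2}\bigr).
\]
Since $\ell=o(n)$, we have $2Be^\ell2^{-n/2}\le1/m$ if $C_1$ is large. Thus $1\le Be^\ell\|F\|_d+1/m$, and the claim follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

An invertible affine map of $\R^k$ preserves $\cP_m$, so we may assume that $\Omega\subset[-1,1]^k$. Fix a closed cube $Q$ in the interior of $\Omega$, with sides parallel to the axes, and a point $x_0\in\Omega\setminus Q$. Let $\omega(x)$ be the multiple of $\|x-x_0\|_2^2$ whose maximum on $\Omega$ is one. Thus $\omega(x_0)=0$ and $\omega\ge c$ on $Q$. We abbreviate $\mu(\omega)=\int\omega\dd\mu$.

\subsection{Half of a point}
The first construction uses only that all weights at size $d$ are multiples of $1/d$.

\begin{proposition}\label{prop:half}
If $m\le d\le m^2/\log^5m$, then $\log\Lambda(m,d)\ge c\,m^2/(d\log^4m)$.
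\end{proposition}

\begin{proof}
Put $D=m/\log^2m$, $a=D/\sqrt d$ and $s=\lfloor a^2/4\rfloor$, so that $a\to\infty$. Let $E_s(\mu)$ be the coefficient of $z^s$ in $\exp\bigl(d\int\log(1+z\omega)\dd\mu\bigr)$. It is a free polynomial of degree $2s$. Let $P$ be given by Lemma~\ref{lem:peak} at the point $(\frac1{2d},1-\frac1{2d})$, and set
\[
F(\mu)=E_s(\mu)\,P\bigl(\mu(\omega),1-\mu(\omega)\bigr).
\]
Its degree is at most $2s+CD\log D\le m$.

Choose $x_*\in\Omega$ with $\omega(x_*)=1$. At the measure $(1-\frac1{2d})\delta_{x_0}+\frac1{2d}\delta_{x_*}$ we have $|F|=\bigl|\binom{1/2}s\bigr|\ge1/(4s^2)$. On an input of size $d$, on the other hand, $E_s$ is the $s$th elementary symmetric polynomial of the numbers $\omega(x_i)\ge0$. Writing $y$ for their sum, we get $0\le E_s\le y^s/s!\le(ey/s)^s$. Therefore
\[
\|F\|_d\le15\,e^a\sup_{y\ge0}(ey/s)^se^{-a\sqrt y}=15\,e^a\Bigl(\frac{4s}{ea^2}\Bigr)^s\le15\,e^{a-s}.
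\]
Hence $\log\Lambda\ge s-a-\log(60s^2)\ge ca^2$.
\end{proof}

\subsection{A multiscale construction}
The second construction produces the critical exponents.

\begin{proposition}\label{prop:multi}
Fix positive integers $a,b,p$ such that
\begin{equation}\label{eq:abp}
b\le2a,\qquad(k+1)a\le p,\qquad(k+1)a+(1-k/2)b\le p .
\end{equation}
For every large integer $R$ there is a free polynomial $F$ of degree at most $R^{p+k+3}$ with $\|F\|_\infty\ge1$ and
\[
\|F\|_{d}\le\exp\bigl(-R^{k(a-b/2)}\bigr)\qquad\text{for all }d\le R^{2p+k(b-a)-1}.
\]
\end{proposition}

For the rest of this section, constants may also depend on $a,b,p$, but not on $R$. Put $J=b+1$ and
\[
\tau_0=\sqrt\eta=R^{ka-p},\qquad L_j=R^{a+j-1},\qquad\tau_j=\sqrt\eta\,R^{-(j-1)k/2}\qquad(1\le j\le J).
\]
Note that $\eta\le R^{-2}$ and $R^p\tau_J=R^{k(a-b/2)}\ge1$.

\smallskip
\noindent\textbf{Kernels and cells.}
For points of $[-1,1]^k$ with coordinates $x_i=\cos\phi_i$ and $y_i=\cos\psi_i$, define
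\[
K_L(x,y)=\prod_{i=1}^k\frac{\Phi_L(\phi_i-\psi_i)+\Phi_L(\phi_i+\psi_i)}2 .
\]
Let $\lambda$ be the product arcsine measure, restricted to $Q$ and normalized. The following properties hold for large $L$.
\begin{enumerate}
\item[(K1)] $K_L$ is a positive semidefinite polynomial kernel of degree at most $kL$. It satisfies $0\le K_L\le1$ and $K_L(x,x)\ge2^{-k}$.
\item[(K2)] $K_{LL'}\le K_L$ pointwise, for every integer $L'\ge1$.
\item[(K3)] $\sum_lK_L(x,y_l)=1$, where $l\in\{0,\dots,L-1\}^k$ and $y_l=(\cos(2\pi l_i/L))_{i\le k}$.
\item[(K4)] $\int K_L(x,y)\dd\lambda(x)\le CL^{-k}$ for all $y$, and $\int K_L(x,y)^2\dd\lambda(x)\ge cL^{-k}$ for $y\in Q$.
\end{enumerate}
Indeed, (K1), (K3) and the first half of (K4) follow from the two formulas for $\Phi_L$. Property (K2) follows from $\Phi_{LL'}(\phi)=\Phi_L(\phi)\Phi_{L'}(L\phi)$. The second half of (K4) holds because $\Phi_L(\phi)\ge\frac12$ for $|\phi|\le1/L$.

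Take $L=L_1$ in (K3), and list as $y_1,\dots,y_M$, with multiplicity, the points that lie in $Q$. Then $M\asymp R^{ka}$. Define
\[
g_i=\omega\,K_{L_1}(\cdot,y_i),\qquad w_i(\mu)=\int g_i^2\dd\mu,\qquad W(\mu)=\sum_{i=1}^Mw_i(\mu).
\]
On $\Omega$ we have $g_i\ge0$ and $\sum_ig_i\le\omega\le1$, so $W(\mu)\le\mu(\omega)\le1$. The measure at which $F$ will be large is
\[
\mu^*=(1-\eta)\delta_{x_0}+\eta\lambda .
\]
By (K4), $w_i^*:=w_i(\mu^*)\asymp\eta/M$.

\smallskip
\noindent\textbf{Collision statistics as cell masses.}
Let $\lambda_i$ be the probability measure proportional to $g_i^2\lambda$. Its density with respect to $\lambda$ is at most $CM$. For $1\le j\le J$ define a seminorm on signed measures by $|\nu|_j^2=\iint K_{L_j}\dd\nu\dd\nu$. Then (K4) gives
\begin{equation}\label{eq:lambda}
|\lambda_i|_j^2\le CML_j^{-k}\le C\tau_j^2/\eta .
\end{equation}
Set
\[
z_{ij}(\mu)=\tfrac12\bigl|g_i^2\mu-w_i(\mu)\lambda_i\bigr|_j .
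\]
Since $K_{L_j}\le1$, we have $0\le z_{ij}\le w_i$. Moreover $z_{ij}(\mu^*)=0$, and $w_i$ and $z_{ij}^2$ are free polynomials of degree at most $CL_j$. We encode these statistics as probability vectors, splitting each cell into two unequal halves:
\[
v^{0}(\mu)=\bigl(\mu(\omega),\,1-\mu(\omega)\bigr),\qquad
v^{j}(\mu)=\Bigl(1-W,\ \Bigl(\frac{w_i+z_{ij}}2,\frac{w_i-z_{ij}}2\Bigr)_{i\le M}\Bigr).
\]
Write $H_j=H(v^j(\mu),v^j(\mu^*))$ for $0\le j\le J$.

\begin{lemma}[Comparison of scales]\label{lem:scales}
Let $\mu$ be a probability measure on $\Omega$.
\begin{enumerate}
\item[(i)] $H_l\le C(H_j+\tau_j)$ whenever $0\le j<l\le J$.
\item[(ii)] If $\mu$ is an empirical measure of size $d$, $H_0\le\tau_0$ and $H_J\le\tau_J$, then $d\ge cM/\tau_J^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sqrt{\mu(\omega)}\le H_0+\sqrt\eta$ and $H_l^2\le\|v^l(\mu)-v^l(\mu^*)\|_1\le2(\mu(\omega)+\eta)$. This proves (i) for $j=0$.

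Now let $j\ge1$. Let $\bar v$ be obtained from $v^j(\mu)$ by setting every $z_{ij}$ to zero, and put $\bar H=H(\bar v,v^j(\mu^*))$. This number does not depend on $j$. Merging the two halves of each cell shows that $\bar H\le H_j$. Omitting the indices with $w_i=0$, define
\[
Z_j^2=\sum_i\frac{z_{ij}^2}{w_i},\qquad Y_j^2=\sum_i\frac{|g_i^2\mu|_j^2}{w_i}.
\]
For $0\le y\le1$, the quantity $\frac12[(\sqrt{1+y}-1)^2+(\sqrt{1-y}-1)^2]$ lies between $y^2/9$ and $y^2$. Hence $Z_j/3\le H(v^j(\mu),\bar v)\le Z_j$, and the triangle inequality gives
\[
H_j\le\bar H+Z_j,\qquad Z_j\le6H_j .
\]
By Minkowski's inequality, \eqref{eq:lambda} and $\sqrt W\le\sqrt\eta+\bar H$,
\[
|2Z_j-Y_j|\le\Bigl(\sum_iw_i|\lambda_i|_j^2\Bigr)^{1/2}\le C(\tau_j+\bar H).
\]
Combining these estimates, we find
\begin{equation}\label{eq:HY}
H_j+\tau_j\asymp\bar H+Y_j+\tau_j .
\end{equation}
The right side is nonincreasing in $j$, by (K2) and because $g_i^2\mu\ge0$. This proves (i).

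For (ii), first note that $\sum_i\int g_i\dd\mu\le\mu(\omega)\le4\eta$. So at most $M/4$ indices have $\int g_i\dd\mu>16\eta/M$. Next, each index with $w_i<w_i^*/4$ contributes at least $c\eta/M$ to $\bar H^2$, and $\bar H^2\le\tau_J^2\le\eta/R$. For large $R$ there are at most $M/4$ such indices. The remaining indices, at least $M/2$ in number, satisfy $w_i\ge c\int g_i\dd\mu>0$.

For each of them, keep only the diagonal terms of the double sum $|g_i^2\mu|_J^2$ and use H\"older's inequality $w_i^3\le(\int g_i\dd\mu)^2\int g_i^4\dd\mu$. This gives
\[
\frac{|g_i^2\mu|_J^2}{w_i}\ge\frac{2^{-k}}{d\,w_i}\int g_i^4\dd\mu\ge\frac{2^{-k}}d\Bigl(\frac{w_i}{\int g_i\dd\mu}\Bigr)^2\ge\frac cd .
\]
Thus $Y_J^2\ge cM/d$, while $Y_J\le C\tau_J$ by \eqref{eq:HY}.
\end{proof}

A peak polynomial in the finest statistic $v^J$ would have too large a degree. We therefore truncate it, and use the coarser scales to suppress the region in which the truncation is inaccurate.

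\begin{proof}[Proof of Proposition~\ref{prop:multi}]
For $0\le j\le J$ set $D_j=R^{p+1}(\log R)^{2(J-j)}$. The vector $v^j(\mu^*)$ has at most $2M+1$ entries, each at least $c\eta/M$, and $D_j^2\eta/M\ge cR^2M$. Lemma~\ref{lem:peak} therefore provides a peak polynomial $P_j$ at $v^j(\mu^*)$ with parameter $D_j$. Its order is at most $n_j=\lceil CD_j\log R\rceil$, and
\begin{equation}\label{eq:orders}
D_j\le n_j\le R^{p+2},\qquad\sum_{l>j}n_l\le CD_j/\log R .
\end{equation}
Let $C_1$ be a large constant and put $t_j=\lceil C_1n_j\tau_{j-1}\rceil$. Taking Taylor polynomials at $v^j(\mu^*)$, define
\[
F_0(\mu)=P_0(v^0(\mu)),\qquad F_j(\mu)=P_j^{[t_j]}(v^j(\mu))\quad(1\le j\le J),\qquad F=\prod_{j=0}^JF_j .
\]
Clearly $F(\mu^*)=1$.

\emph{The degree.}
The polynomial $P_j^{[t_j]}$ is invariant under exchanging the two halves of any cell. So $F_j$ is even in each $z_{ij}$, and it is a free polynomial of degree at most
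\[
Ct_jL_j\le CR^{2+k/2}\cdot R^p\tau_jL_j=CR^{2+k/2}\cdot R^{(k+1)a+(1-k/2)(j-1)} .
\]
The last exponent is affine in $j$. By \eqref{eq:abp} it is at most $p$ for $j=1$ and $j=J$, hence for all $j$. Also $\deg F_0\le2n_0$. So $\deg F\le R^{p+k+3}$ for large $R$.

\emph{The values on small inputs.}
Let $\mu$ be an empirical measure of size $d\le R^{2p+k(b-a)-1}$. Since $M/\tau_J^2\asymp R^{2p+k(b-a)}$, Lemma~\ref{lem:scales}(ii) shows that $H_j>\tau_j$ for some $j$. Take the least such $j$.

If $1\le l\le j$, then $H_{l-1}\le\tau_{l-1}$, so $H_l\le C\tau_{l-1}$ by Lemma~\ref{lem:scales}(i). Choose $C_1$ so that this forces $t_l\log2\ge7n_lH_l$. Lemmas~\ref{lem:peak} and~\ref{lem:growth}(iii) then give
\[
|F_l(\mu)|\le15\,e^{-D_lH_l}+15\cdot2^{-t_l}e^{6n_lH_l}\le30\,e^{-D_lH_l}.
\]
The final bound also holds for $l=0$. If $l>j$, then $H_l\le CH_j$, and the same two lemmas give
\[
|F_l(\mu)|\le30\,e^{6n_lH_l}\le30\,e^{Cn_lH_j}.
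\]
By \eqref{eq:orders}, the decay at scale $j$ outweighs the growth at all finer scales:
\[
|F(\mu)|\le30^{J+1}e^{-D_jH_j/2}\le30^{J+1}\exp\bigl(-\tfrac12R^{p+1}\tau_J\bigr)\le\exp\bigl(-R^{k(a-b/2)}\bigr).\qedhere
\]
\end{proof}

\section{The four examples}\label{sec:examples}

\subsection{Vectors and sets: proof of Theorem~\ref{thm:main}}
For $k\ge2$, part (a) and the upper bound in (b) follow from Proposition~\ref{prop:upper}. For $k=1$, use Proposition~\ref{prop:upper} when $\beta\le3/2$, and Proposition~\ref{prop:line} for larger $\beta$ and for (a). The upper bound in (c) follows from that in (b). For $\beta\le\frac{k+2}{k+1}$, the lower bound in (b) is Proposition~\ref{prop:half}.

Now let $\frac{k+2}{k+1}<\beta<\theta_k$, and pick a rational $\beta'\in(\beta,\theta_k)$. Set
\[
\bar a=\begin{cases}(4-\beta')/5,&k=1,\\ 1/(k+1),&k\ge2,\end{cases}\qquad\quad\bar b=\bar a+\frac{\beta'-2}k .
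\]
Direct substitution shows that $\bar b>0$, that $(\bar a,\bar b,1)$ satisfies the inequalities \eqref{eq:abp}, and that
\[
2+k(\bar b-\bar a)=\beta',\qquad k(\bar a-\bar b/2)=\kappa_k(\beta').
\]
Choose $p$ so that $a=p\bar a$ and $b=p\bar b$ are integers and $(p\beta'-1)/(p+k+3)>\beta$. Apply Proposition~\ref{prop:multi} with $R=\lfloor m^{1/(p+k+3)}\rfloor$. For large $m$ it gives $F\in\cP_m$ with $\|F\|_\infty\ge1$ and
\[
\max_{d'\le d}\|F\|_{d'}\le\exp\bigl(-m^{p\kappa_k(\beta')/(p+k+3)-o(1)}\bigr).
\]
Letting $p\to\infty$ and then $\beta'\downarrow\beta$ proves the lower bounds in (b) and (c). \qed

\subsection{Verification of Example~\ref{ex:clouds}}
Upper bounds pass to subspaces. For the lower bounds, take $F\in\cP_m$ and set
\[
\widetilde F(\mu)=\int_{O(k)}F(g\mu)^2\dd g,
\]
where $\mathrm dg$ is the Haar probability measure. This is an $O(k)$-invariant free polynomial of degree at most $2m$, and $\|\widetilde F\|_d\le\|F\|_d^2$ for every $d$.

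The function $g\mapsto F(g\mu)$ lies in the space of polynomial functions of degree at most $m$ on $O(k)$. That space is translation invariant, so the squares of an orthonormal basis sum to its dimension at every point. The dimension is at most $(m+1)^{k^2}$. By Cauchy--Schwarz, $F(\mu)^2\le(m+1)^{k^2}\widetilde F(\mu)$. Doubling the degree and losing a polynomial factor change no exponent. \qed

\subsection{Verification of Example~\ref{ex:graphs}}
Fix a weighted graph. In a homomorphism density, replace the uniform distribution on its vertices by an arbitrary one. A free polynomial of degree $m$ then becomes a polynomial of order at most $2m$ in that distribution. Its value at an empirical measure of size $d$ is its value on the weighted graph induced by the $d$ sampled vertices, with repetitions. Lemma~\ref{lem:urn}(i) gives $\log\Lambda\le2\sqrt{8m^3/d}\le6\sqrt{m^3/d}$.

For the lower bound, fix $k$ and a free polynomial $F$ of degree at most $m$ on sets in $\Omega=[0,1]^k$. Each choice of $k$ anchor vertices turns a graph into such a set. Define
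\[
\widetilde F(X)=\frac1{d^k}\sum_{u_1,\dots,u_k\in[d]}F\Bigl(\frac1d\sum_{v\in[d]}\delta_{(X_{u_1v},\dots,X_{u_kv})}\Bigr)^2 .
\]
This is a combination of homomorphism densities with at most $2m$ edges, and $\|\widetilde F\|_d\le\|F\|_d^2$.

Choose an empirical measure $\mu$ with $|F(\mu)|\ge\frac34\|F\|_\infty$ and put $\eps=1/(8m^2)$. By \eqref{eq:markov}, $|F|\ge\frac12\|F\|_\infty$ at $(1-\eps)\mu+\eps\delta_0$. Build a graph with $k$ classes of vertices, each forming a fraction $\eps/k$ of the total. Label the other vertices by points $x\in\Omega$ in the proportions $\mu$. Join a vertex labelled $x$ to every vertex of class $i$ with weight $x_i$, and give all other pairs weight zero. Whenever $u_i$ lies in class $i$ for every $i$, the resulting set is $(1-\eps)\mu+\eps\delta_0$. Hence $\|\widetilde F\|_\infty\ge\frac14(\eps/k)^k\|F\|_\infty^2$.

By Theorem~\ref{thm:main}(b), the exponent for graphs is at least $(\theta_k-\beta)/2$ for every large $k$. Let $k\to\infty$. \qed

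\section{Polynomial regression across dimensions}\label{sec:regression}

Let $\varphi(X)\in\R^r$ list the values at $X$ of a basis of the free polynomials, so that $\Sigma_S=|S|^{-1}\sum_{X\in S}\varphi(X)\varphi(X)^\top$. Define $\Sigma_\xi$ in the same way for a finitely supported probability distribution $\xi$ on inputs. Rational weights are dense, so we may use such distributions in place of multisets. When $\Sigma_\xi$ is invertible,
\begin{equation}\label{eq:lev}
\varphi(X)^\top\Sigma_\xi^{-1}\varphi(X)=\max_{F\ne0}\frac{F(X)^2}{\int F^2\dd\xi}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Write $\Lambda=\Lambda(m,d)$. For every input $X$, evaluation at $X$ has norm at most $\Lambda$ with respect to $\|\cdot\|_d$. By duality and Carath\'eodory's theorem, $\varphi(X)=\sum_ic_i\varphi(X_i)$ for finitely many inputs $X_i$ of size $d$, with $\|c\|_1\le\Lambda$. By Cauchy--Schwarz,
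\[
\varphi(X)\varphi(X)^\top\preceq\Lambda^2\sum_i\frac{|c_i|}{\|c\|_1}\varphi(X_i)\varphi(X_i)^\top .
\]
Averaging over $X\in S$ gives a distribution $\xi$ on inputs of size $d$ with $\Sigma_S\preceq\Lambda^2\Sigma_\xi$. Hence $\cR_d(T)\le\Lambda^2\cR_\infty(T)$ for all $T$.

Conversely, let $T=\{X\}$. Putting almost all the training mass on $X$ shows, by \eqref{eq:lev}, that $\cR_\infty(T)\le1$. The same formula gives $\cR_d(T)\ge F(X)^2/\|F\|_d^2$ for every $F\neq0$. The supremum over $X$ and $F$ is $\Lambda^2$.

For the last claim we use the Kiefer--Wolfowitz theorem \cite{KW}. It states that for an $r$-dimensional space of continuous functions on a compact set, there is a finitely supported distribution $\xi$ with $\max F^2\le r\int F^2\dd\xi$ for every $F$ in the space. Applied to the inputs of size $d$, it gives $F(X)^2\le\Lambda^2r\int F^2\dd\xi$ for inputs $X$ of all sizes. Now average \eqref{eq:lev} over $X\in T$.
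\end{proof}

\section{Conclusion}

Identifying an invariant polynomial and extrapolating it stably require very different training sizes. Identification needs size about $m$. Stability needs size $m^{7/3}$ for vectors, $m^{3-1/(k+1)}$ for sets and point clouds in $\R^k$ with $k\ge2$, and $m^3$ for weighted graphs, in each case up to a factor $m^{o(1)}$. We have not determined that factor. Our lower bounds concern the worst test input, and our upper bounds allow the training inputs to be chosen. Finding the corresponding exponents for a prescribed data distribution remains open.

\appendix

\section{Proofs from Section~\ref{sec:simplex}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:growth}}
Write $u=(a+\mathrm ib)^2$ coordinatewise, with $a,b\in\R^I$. Since $u$ has coordinate sum one, $a\perp b$ and $\|a\|_2^2-\|b\|_2^2=1$. Thus $\|a\|_2=\cosh s$ and $\|b\|_2=\sinh s$ for some $s\ge0$, and $\cosh2s=\|u\|_1$. If $s=0$, then $u\in\Delta_I$. Otherwise let $\hat a,\hat b$ be the unit vectors along $a,b$. The function
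\[
\phi\longmapsto P\bigl((\hat a\cos\phi+\hat b\sin\phi)^2\bigr)
\]
is a trigonometric polynomial of degree at most $2n$, bounded by one on the real line. Its value at $\phi=\mathrm is$ is $P(u)$, so $|P(u)|\le e^{2ns}$. Part (i) follows from $e^{2s}\le2\cosh2s$.

For (ii), use $|1+h_i|\le1+\operatorname{Re}h_i+\frac12|h_i|^2$ to get
\[
\|u\|_1-1=\sum_i(|u_i|-\operatorname{Re}u_i)\le\tfrac12\|h\|_{L^2(v)}^2+2\|\chi\|_1 .
\]
Combine this with $2s\le\sqrt{2(\cosh2s-1)}$.

For (iii), let $|\zeta|=2$ and put $e_i=(\sqrt{v_i}-\sqrt{v_i^*})^2$. If $v_i<4v_i^*$, take $h_i=\zeta(v_i-v_i^*)/v_i^*$ and $\chi_i=0$; then $v_i^*|h_i|^2\le36e_i$. Otherwise take $h_i=0$ and $\chi_i=\zeta(v_i-v_i^*)$; then $4|\chi_i|\le24e_i$. Part (ii), with base point $v^*$, gives $|P(v^*+\zeta(v-v^*))|\le e^{6nH(v,v^*)}$. Now apply \eqref{eq:cauchy}. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}
Put $g=f+f^2/d$, so that $|g|\le\frac54|f|\le\alpha/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
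\[
\E\Bigl[\exp\int f\dd\hat\mu_{\alpha,d}\Bigm|\rho\Bigr]=\Bigl(\int e^{f/d}\dd\rho\Bigr)^d\le\exp\int g\dd\rho\le\Bigl(\int(1-g/\alpha)\dd\rho\Bigr)^{-\alpha}.
\]
The Dirichlet distribution satisfies the classical identity $\E(\sum_ic_i\rho_i)^{-\alpha}=\prod_ic_i^{-\alpha\mu_i}$ for $c_i>0$; see \cite{CiRe}. Also $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$. The expectation in question is therefore at most
\[
\exp\int\bigl(g+g^2/\alpha\bigr)\dd\mu\le\exp\bigl(3\|f\|_{L^2(\mu)}^2/A\bigr).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:fast}}
The function $\Phi_L$ is a polynomial of degree $L-1$ in $\cos\phi$. It satisfies $\Phi_L(0)=1$ and $0\le\Phi_L(\phi)\le\min\{1,(\pi/(L\phi))^2\}$ on $(0,\pi]$. Put $N=\lceil9D\rceil$ and
\[
U(\cos\phi)=\prod_{l=1}^N\Phi_{\lceil N/l\rceil}(\phi).
\]
The degree of $U$ is at most $N(1+\log N)$. Each factor with $l\le N\phi/(e\pi)$ is at most $e^{-2}$. Since $e\pi<9$, there are at least $D\phi-1$ such factors. \qed

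\end{document}
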